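\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{ExSpliNet: The exact approximation order for any number of levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine the approximation order of ExSpliNet, the spline network of Fakhoury, Fakhoury and Speleers. For $D\geq2$ inputs, any fixed number of levels, and any $L_k$-norm, the best worst-case error with $n$ weights on the Sobolev ball of smoothness $r$ is of exact order $(n\log n)^{-r/D}$. This is strictly better than the order $n^{-r/D}$ of tensor-product splines. We also find the exact order when the number of trees is limited by any bound above a constant. Finally, we show that $D$ trees with two levels are already universal, by an explicit construction whose size is optimal for Lipschitz functions up to a logarithm.
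\end{abstract}

\maketitle

\section{Introduction}
A density theorem tells us that a model can reach any accuracy, but it says nothing about the cost. For a network with several hyperparameters, one would like to know the smallest error attainable with a given number of weights, and which hyperparameters affect it. We answer these questions for ExSpliNet \cite{FFS}. This model is a sum of $T$ \emph{trees}. Each tree is an $L$-variate spline evaluated at $L$ additive spline features of the $D$ inputs, and $L$ is called the number of \emph{levels}.

\subsection{Expressivity of ExSpliNet}
Fakhoury, Fakhoury and Speleers proved universality in two extreme cases. For $L=1$ and $T=2D+1$, they deduced density from Kolmogorov's superposition theorem \cite{Kolmogorov57}, without a bound on the size \cite[Theorem~7.1]{FFS}. For $L=D$ and $T=1$, they observed that the model contains the tensor-product splines. Hence $n$ weights give an error $O(n^{-r/D})$ for functions with $r$ derivatives \cite[Theorem~7.4]{FFS}. They expected similar results for $1<L<D$ and left this range open \cite[Remark~7.5]{FFS}.

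\subsection{Approximation rates of related networks}
For $L=1$ the model is a Kolmogorov--Arnold network with two layers. The dimension-free rates for such networks in \cite{Lai,Liu} presuppose a regular superposition of the target. For arbitrary H\"older functions, explicit approximate superpositions with a growing number of terms are given in \cite{Song}, following \cite{Igelnik}. A truncated power of an affine function is a tree of bounded size, so ridge approximation \cite{Petrushev} yields the order $n^{-r/D}$ in $L_2$ with about $n$ trees. The faster order $n^{-2r/D}$ in \cite{WangSiegel} uses a growing number of layers, which ExSpliNet does not have.

Lower bounds usually come from the Vapnik--Chervonenkis dimension. For spline networks see \cite{Ni}, where a two-layer bound of Hu et al.\ is also discussed. For piecewise polynomial networks of bounded depth, this method gives $(n\log n)^{-r/D}$ \cite{Bartlett,Maiorov}. It leaves a logarithmic gap, and it does not see the number of trees. A logarithmic gain is known to be attainable by ReLU networks with more layers: for univariate Lipschitz functions \cite{Daubechies,Yarotsky}, and for multivariate H\"older functions of exponent at most one \cite{Shen}.

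\subsection{Contributions of the paper}
Let $D\geq2$ and set
\begin{equation}\label{eq:resolution}
\cK(n,T):=\max\Bigl\{n^{1/D},\ \min\bigl\{(T\log n)^{1/(D-1)},\,(n\log n)^{1/D}\bigr\}\Bigr\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns networks with at most $n$ weights and at most $T$ trees, where $T$ is at least a constant depending on $D$ and $r$. It states that their best worst-case error on the Sobolev ball of smoothness $r$ is of exact order
$$\cK(n,T)^{-r}.$$
This holds for every $L\geq1$, every $r\geq1$, and every $L_k$-norm. It extends the rate in \cite[Theorem~7.4]{FFS} to all numbers of levels, improves it to $(n\log n)^{-r/D}$, and shows that no further improvement is possible. It also tells how many trees the improvement requires. The upper bound uses uniform knots and fixed degrees, and respects the weight constraints of the model. The lower bound allows arbitrary degrees and arbitrarily large outer weights.

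Our second result, Theorem~\ref{thm:few}, is a quantitative counterpart of \cite[Theorem~7.1]{FFS} with fewer trees. For $L=2$ it needs only $D$ trees, and thus $2D$ additive features instead of Kolmogorov's $2D+1$.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:lookup} we write tensor-product splines as networks with one level and compress those with integer coefficients. Section~\ref{sec:main} contains the matching upper and lower bounds, and Section~\ref{sec:few} the construction with $D$ trees. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries on B-splines and ExSpliNet}\label{sec:prelim}
Throughout, $D\geq2$, logarithms are natural unless a base is shown, and $\|\cdot\|_k$ is the $L_k$-norm on $[0,1]^D$ with $1\leq k\leq\infty$. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $D$, $L$, $r$, and the fixed degrees $p,q$ of our constructions.

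For $p\geq1$ and $K\geq1$, let $B_1,\ldots,B_J$, with $J=K+p$, be the maximally smooth B-splines of degree $p$ on the partition of $[0,1]$ into $K$ equal intervals, with end knots of multiplicity $p+1$. For an array $\bm a$ indexed by $\{1,\ldots,J\}^D$, we put
$$s_{\bm a}(\bm x):=\sum_{\bm i}a_{\bm i}\,B_{i_1}(x_1)\cdots B_{i_D}(x_D),$$
and we let $\Sp_K$ be the space of these splines. We use the following classical facts \cite{Lyche,Schumaker}.
\begin{itemize}
\item[(B1)] The $B_i$ are nonnegative and their sum is one. On the $j$-th knot interval, $B_j,\ldots,B_{j+p}$ form a basis of the polynomials of degree at most $p$, and the other B-splines vanish.
\item[(B2)] When $K$ is doubled, a spline remains a spline, and its new coefficients are convex combinations of the old ones.
\item[(B3)] We have $\sum_{\bm i}|a_{\bm i}|\leq CJ^D\|s_{\bm a}\|_1$.
\item[(B4)] Let $\mathcal L^r_k$ be the Sobolev space of functions whose derivatives up to order $r$ belong to $L_k$. If $p\geq r-1$ and $f\in\mathcal L^r_k$, then
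$$\min_{s\in\Sp_K}\|f-s\|_k\leq CK^{-r}\sum_{d=1}^D\Bigl\|\frac{\partial^rf}{\partial x_d^r}\Bigr\|_k.$$
\end{itemize}

We recall the model of \cite{FFS} for a single output.

\begin{definition}
An ExSpliNet function with $T$ trees and $L$ levels is
$$E(\bm x)=\sum_{t=1}^T\Phi_t\bigl(y_{t,1}(\bm x),\ldots,y_{t,L}(\bm x)\bigr),\qquad y_{t,\ell}(\bm x)=\sum_{d=1}^D\Psi_{t,\ell,d}(x_d).$$
Here $\Psi_{t,\ell,d}$ is a spline of degree $p_\ell$ with $N_\ell>p_\ell$ B-spline coefficients $v^{t,\ell,d}_i$, and $\Phi_t$ is a tensor-product spline with degree $q_\ell$ and $M_\ell>q_\ell$ B-splines in direction $\ell$. All knots are uniform on $[0,1]$, and
\begin{equation}\label{eq:constraint}
v^{t,\ell,d}_i\geq0,\qquad \sum_{d=1}^D\max_i v^{t,\ell,d}_i\leq1.
\end{equation}
The number of weights is
\begin{equation}\label{eq:count}
DT\sum_{\ell=1}^LN_\ell+T\prod_{\ell=1}^LM_\ell.
\end{equation}
We write $\cN(n,T,L)$ for the set of all such functions with $L$ levels, at most $T$ trees, at most $n$ weights, and arbitrary degrees $p_\ell,q_\ell\geq0$.
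\end{definition}

\begin{remark}\label{rmk:idle}
A network can be given additional levels without changing its output. On each new level, take $N_\ell=p+1$, $M_\ell=q+1$, zero inner weights, and outer functions that ignore the new variable. This multiplies \eqref{eq:count} by at most a constant. It is therefore enough to prove upper bounds for $L=1$.
\end{remark}

\section{Tensor-product splines as networks with one level}\label{sec:lookup}
In this section we reduce the construction of networks to a question about coefficient arrays. We fix degrees $p\geq1$ and $q\geq D$, and set
$$T_0:=(4p+2)^D.$$

\subsection{Lookup arrays}
We begin with the discrete analogue of a tree with one level.

\begin{definition}
An array $\bm a$ indexed by $\{1,\ldots,J\}^D$ is a \emph{lookup array of size $R$} if
$$a_{\bm i}=\phi\bigl(\alpha_1(i_1)+\cdots+\alpha_D(i_D)\bigr),$$
where the $\alpha_d$ take nonnegative integer values, $\sum_d\max\alpha_d<R$, and $\phi:\{0,\ldots,R-1\}\to\R$.
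\end{definition}

A lookup array of size $R$ is also one of any larger size. The choice $\alpha_d(i)=(i-1)J^{d-1}$ shows that every array is a lookup array of size $J^D$.

\begin{proposition}\label{pro:lift}
If $\bm a$ is a lookup array of size $R$, then $s_{\bm a}$ is an ExSpliNet function with one level, $T_0$ trees, degrees $p_1=p$ and $q_1=q$, and
$$N_1=J,\qquad M_1=(q+1)R+q.$$
\end{proposition}
\begin{proof}
Split $s_{\bm a}$ into $(2p+1)^D$ parts $s_{\bm\rho}$, where $s_{\bm\rho}$ contains the terms with $\bm i\equiv\bm\rho$ modulo $2p+1$. We write each part as a sum of $2^D$ trees.

Fix $\bm\rho$. Let $\iota_d(j)$ be the unique integer congruent to $\rho_d$ with $|\iota_d(j)-j|\leq p$. Extend $\alpha_d$ by zero outside $\{1,\ldots,J\}$, and define
$$u_d:=\sum_{j=1}^J\alpha_d(\iota_d(j))B_j,\qquad w_d:=\sum_{i\equiv\rho_d}B_i.$$
Suppose that $B_i(x)\neq0$ for some $i\equiv\rho_d$. By (B1), every $j$ with $B_j(x)\neq0$ satisfies $|j-i|\leq p$. Hence
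\begin{equation}\label{eq:plateau}
u_d(x)=\alpha_d(i),\qquad w_d(x)=B_i(x).
\end{equation}

Put $\kappa:=q+1$ and consider splines of degree $q$ on $[0,\kappa R]$ with integer knots. The intervals $[\kappa j,\kappa j+1]$, $0\leq j<R$, involve pairwise disjoint sets of $q+1$ B-splines. Since $q\geq D$, property (B1) provides a spline $\Phi$ with
$$\Phi(y)=\frac{D^D}{D!}\,\phi(j)\,(y-\kappa j)^D,\qquad y\in[\kappa j,\kappa j+1],\quad 0\leq j<R.$$
We claim that
\begin{equation}\label{eq:difference}
s_{\bm\rho}(\bm x)=\sum_{\bm\epsilon\in\{0,1\}^D}(-1)^{D-|\bm\epsilon|}\,
\Phi\Biggl(\sum_{d=1}^D\Bigl(\kappa u_d(x_d)+\frac{\epsilon_d}{D}w_d(x_d)\Bigr)\Biggr).
\end{equation}
If $w_d(x_d)=0$ for some $d$, then the left-hand side vanishes and the terms on the right cancel in pairs. Otherwise, there is exactly one $\bm i\equiv\bm\rho$ with $B_{i_d}(x_d)\neq0$ for all $d$. By \eqref{eq:plateau}, all arguments of $\Phi$ lie in $[\kappa j,\kappa j+1]$ with $j=\sum_d\alpha_d(i_d)$. The polarization identity
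$$\sum_{\bm\epsilon\in\{0,1\}^D}(-1)^{D-|\bm\epsilon|}\Bigl(\sum_d\epsilon_dh_d\Bigr)^D=D!\,h_1\cdots h_D$$
then shows that the right-hand side equals $\phi(j)\prod_dB_{i_d}(x_d)$. This proves \eqref{eq:difference}.

Finally, divide the inner functions by $\kappa R$ and rescale $\Phi$ to $[0,1]$. The inner coefficients are nonnegative, and their maxima add up to at most $(\kappa(R-1)+1)/(\kappa R)\leq1$. Thus \eqref{eq:constraint} holds.
\end{proof}

\begin{remark}\label{rmk:exact}
Taking $R=J^D$, we see that every spline in $\Sp_K$ is exactly an ExSpliNet function with $T_0$ trees and at most $CK^D$ weights, for any fixed $L$.
\end{remark}

\subsection{Decomposition of integer arrays}
In Remark~\ref{rmk:exact} the data are stored in the outer weights, one coefficient at a time. For small integer coefficients it is cheaper to let the outer function hold a dictionary. An inner weight can then point to a word that carries about $\log J$ bits. Such dictionaries go back to Lupanov \cite{Lupanov}, and to Nechiporuk \cite{Nechiporuk} for sparse matrices. They also underlie the ReLU constructions in \cite{Daubechies,Yarotsky}. To cover all $L_k$-norms, we need a version that only assumes a bound on the mean of the entries.

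\begin{proposition}\label{pro:decompose}
Let $J\geq2$, and let $\bm a$ be an integer array with $\sum_{\bm i}|a_{\bm i}|\leq\lambda J^D$. Then $\bm a$ is a sum of at most
$$C(1+\lambda)\frac{J^{D-1}}{\log J}$$
lookup arrays of size $72DJ$.
\end{proposition}
\begin{proof}
We will use the following way of extending by zero. Suppose that a lookup array of size $R$ is given on a product of index sets, $j$ of which are proper subsets of $\{1,\ldots,J\}$. Set $\alpha_d=R$ at all missing indices and $\phi=0$ at all arguments $\geq R$. This shows that its extension by zero is a lookup array of size $(j+1)R$.

In particular, $\bm a$ is the sum of its $J^{D-1}$ lines in the first direction, each a lookup array of size $DJ$. This settles bounded $J$, so we may assume that $J$ exceeds a large absolute constant.

\emph{Step 1.} Let $J^{-1/8}\leq\delta\leq1$, and consider a $J\times J$ matrix of zeros and ones with at most $\delta J$ ones in each row. We show that it is a sum of at most
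\begin{equation}\label{eq:sparse}
C\,\delta\log(2e/\delta)\,\frac{J}{\log J}
\end{equation}
lookup matrices of size $72J$.

Put $H:=J^{1/4}$, and assign the columns independently and uniformly to $\lceil J^{3/4}\rceil$ groups. A sum $Z$ of independent Bernoulli variables satisfies $\mathbb P(Z\geq z)\leq2^{-z}$ for $z\geq6\,\mathbb EZ$ \cite[Theorem~4.4]{Mitzenmacher}. Since $\delta H\geq J^{1/8}$, a union bound over $(J+1)\lceil J^{3/4}\rceil$ events gives an assignment with two properties. Every group has at most $6H$ columns, and every row has at most $6\delta H$ ones in every group.

Fix a nonempty group, order its columns, and set
$$h:=\Bigl\lfloor\frac{\log J}{2\log(2e/\delta)}\Bigr\rfloor,\qquad b:=\lceil h/\delta\rceil.$$
For large $J$ we have $1\leq h\leq\delta H$. A \emph{word} is a vector of zeros and ones, indexed by the group, with at most $h$ ones, all lying within $b$ consecutive positions. The number of words is at most
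$$6H\sum_{j\leq h}\binom bj\leq6H\Bigl(\frac{eb}{h}\Bigr)^h\leq6H\Bigl(\frac{2e}{\delta}\Bigr)^h\leq6HJ^{1/2}.$$
Writing all words one after another gives a list $\phi$ of length at most $36J$.

Scan a row within the group, and cut it whenever the current piece reaches $b$ positions or $h$ ones. This writes the row as a sum of at most
$$\frac{6H}{b}+\frac{6\delta H}{h}+1\leq\frac{13\delta H}{h}$$
words. For each $j$, form the matrix whose rows are the $j$-th words of the original rows, using the zero word where necessary. This is a lookup matrix of size $36J$: the map $\alpha_1$ gives the start of the word in the list, and $\alpha_2$ gives the position of the column in the group, both counted from zero. Its extension by zero to all columns has size $72J$. Over all groups we obtain at most $26\delta J/h$ matrices, which proves \eqref{eq:sparse}.

\emph{Step 2.} Consider a $J\times J$ matrix of nonnegative integers with sum at most $J^2$. Expand it in binary as $\sum_j2^jA_j$, with $0\leq j\leq2\log_2J$. The matrix $A_j$ has at most $2^{-j}J^2$ ones. Put $\delta_j:=\max\{2^{-j/2},J^{-1/8}\}$.

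Step~1 applies to the part of $A_j$ formed by the rows with at most $\delta_jJ$ ones. There are at most $2^{-j}J/\delta_j\leq\delta_jJ$ other rows, so Step~1 applies to the transpose of the remaining part. The sum $\sum_j\delta_j\log(2e/\delta_j)$ is bounded by an absolute constant. Hence the matrix is a sum of at most $CJ/\log J$ lookup matrices of size $72J$.

\emph{Step 3.} Slice $\bm a$ into $J^{D-2}$ matrices by fixing $i_3,\ldots,i_D$. A slice whose absolute values add up to $\lambda'J^2$ is a signed sum of at most $\lambda'+2$ matrices of the kind treated in Step~2. The numbers $\lambda'$ add up to at most $\lambda J^{D-2}$. Extending all the resulting lookup matrices by zero completes the proof.
\end{proof}

\section{Expressive power results}\label{sec:main}
In this section we prove the two bounds separately and then combine them.

\subsection{Upper bound}
We keep $p\geq1$ and $q\geq D$. The only assumption on the target is that, for some real $r>0$ and $A>0$,
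\begin{equation}\label{eq:assumption}
\min_{s\in\Sp_K}\|f-s\|_k\leq AK^{-r},\qquad K=1,2,4,\ldots
\end{equation}
We first round a multilevel expansion of $f$. A reduction of this type, to integer vectors with bounded $\ell_1$-norm, is used for deep ReLU networks in \cite{Siegel}.

\begin{proposition}\label{pro:compress}
Assume \eqref{eq:assumption}, and let $K=2^m$ with $m\geq1$. There is an ExSpliNet function $E$ with one level, degrees $p$ and $q$, at most $CK^{D-1}/\log K$ trees, and at most $CK^D/\log K$ weights, such that
$$\|f-E\|_k\leq2AK^{-r}.$$
\end{proposition}
\begin{proof}
Put $\eta_j:=A2^{-jr}$, and choose $f_j\in\Sp_{2^j}$ with $\|f-f_j\|_k\leq\eta_j$. Let $g_0:=f_0$. For $j=1,\ldots,m$, round the coefficients of $(f_j-g_{j-1})/\eta_j\in\Sp_{2^j}$ to nearest integers. Call the resulting array $\bm a^j$, and set
$$g_j:=g_{j-1}+\eta_js_{\bm a^j}\in\Sp_{2^j}.$$
By (B1) we have $\|f_j-g_j\|_\infty\leq\eta_j/2$, so that $\|f-g_j\|_k\leq2\eta_j$. It follows that
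$$\|s_{\bm a^j}\|_1\leq\frac{\|g_j-g_{j-1}\|_k}{\eta_j}\leq2+2^{r+1}.$$
By (B3), Proposition~\ref{pro:decompose} applies to $\bm a^j$ with $J=2^j+p$ and $\lambda\leq C$. Moreover, the coefficients of $g_0$ form a single lookup array of size $(p+1)^D$. Since $D\geq2$, the function $E:=g_m$ is thus a sum of at most
$$1+C\sum_{j=1}^m\frac{2^{j(D-1)}}{j}\leq C\frac{K^{D-1}}{\log K}$$
splines with lookup coefficient arrays. All these arrays can be given the common size
$$R:=\max\{72D(K+p),(p+1)^D\}.$$

Apply Proposition~\ref{pro:lift} to each of them, and rewrite all inner splines on $K$ knot intervals. By (B2) this preserves \eqref{eq:constraint}. All trees now share the values $N_1=K+p$ and $M_1=(q+1)R+q$, so each has at most $CK$ weights.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $L\geq1$. There are constants $C$ and $n_0$ with the following property. If $n\geq n_0$, $T\geq T_0$, and $f$ satisfies \eqref{eq:assumption}, then some $E\in\cN(n,T,L)$ with inner degrees $p$ and outer degrees $q$ satisfies
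$$\|f-E\|_k\leq CA\,\cK(n,T)^{-r}.$$
\end{theorem}
\begin{proof}
Write $\cK:=\cK(n,T)$. Let $K$ be the largest power of two not exceeding $\gamma\cK$, where $\gamma\in(0,1)$ is a constant fixed below. For $n\geq n_0(\gamma)$ we have $K\geq\max\{2,n^{1/(2D)}\}$.

If $\cK=n^{1/D}$, apply Remark~\ref{rmk:exact} to a best approximation of $f$ from $\Sp_K$. This uses $T_0$ trees and at most $C\gamma^Dn$ weights.

Otherwise, $\cK$ equals the minimum in \eqref{eq:resolution}. Then $K^{D-1}\leq\gamma T\log n$ and $K^D\leq\gamma n\log n$, while $\log n\leq2D\log K$. Proposition~\ref{pro:compress} and Remark~\ref{rmk:idle} give a network with at most $C\gamma T$ trees and $C\gamma n$ weights.

These constants $C$ do not depend on $\gamma$. For small enough $\gamma$, the network belongs to $\cN(n,T,L)$ in both cases. Its error is at most $2AK^{-r}\leq2A(\gamma\cK/2)^{-r}$.
\end{proof}

\subsection{Lower bound}
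We count sign patterns, in the tradition of \cite{Bartlett,Maiorov,Warren}. A direct count would charge $\log n$ to every weight. To capture the dependence on $T$, we use two features of the model. On a product grid the inner functions enter through few values, and the outer weights enter linearly and can be eliminated.

We rely on the following consequence of Warren's theorem \cite{Warren}; see \cite{Goldberg} for the version that allows zeros. For $S,\Delta,\nu\geq1$, any $S$ real polynomials of degree at most $\Delta$ in $\nu$ variables take at most
\begin{equation}\label{eq:warren}
(8e\Delta S)^\nu
\end{equation}
sign vectors in $\{-1,0,1\}^S$.

The \emph{pattern} of a function $E$ on a finite set $X$ is the vector $\bm\sigma$ with $\sigma_{\bm x}=1$ if $E(\bm x)>0$, and $\sigma_{\bm x}=-1$ otherwise.

\begin{proposition}\label{pro:patterns}
Let $X$ be a product of $D$ sets of $K$ points in $[0,1]$, and suppose that $G:=K^D\geq n\geq2$. The functions in $\cN(n,T,L)$ have at most
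$$\Bigl(\frac{4eG}{n}\Bigr)^n\,G^{\,C\min\{n,TK\}}$$
patterns on $X$, where $C$ depends only on $D$ and $L$.
\end{proposition}
\begin{proof}
The number of trees and all the numbers $N_\ell$, $M_\ell$, $p_\ell+1$, $q_\ell+1$ lie in $\{1,\ldots,n\}$. We fix them, at the cost of a factor $n^{4L+1}\leq G^{4L+1}$.

Collect the values of all $\Psi_{t,\ell,d}$ at the $K$ grid coordinates in one vector. It ranges within a linear space of dimension
$$\nu\leq\min\{n,DLTK\}.$$
Let $\bm\theta\in\R^\nu$ be coordinates on this space. Every feature $y_{t,\ell}(\bm x)$ with $\bm x\in X$ is a linear function of $\bm\theta$. Comparing all these features with the outer knots involves at most $2Ln^2G$ affine functions. By \eqref{eq:warren}, their signs divide the admissible $\bm\theta$ into at most $G^{C\nu}$ classes. Within one class,
$$\bigl(E(\bm x)\bigr)_{\bm x\in X}=U(\bm\theta)\,\bm w,$$
where $\bm w$ contains the outer weights. The matrix $U(\bm\theta)$ has $G$ rows and at most $n$ columns, and its entries are polynomials in $\bm\theta$ of degree at most $Ln$.

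Fix a class, and let $\bm\sigma$ be a pattern attained at some $\bm\theta$ in it. The column space of $U=U(\bm\theta)$ contains the constant vectors, because B-splines sum to one. Subtracting a small positive constant from $E$, we find a vector in this space whose entries are nonzero and have the signs $\bm\sigma$. Choose a set $I'$ of columns that form a basis. The polyhedron
$$\bigl\{\bm w'\in\R^{I'}:\ \sigma_{\bm x}\,(U_{X,I'}\bm w')_{\bm x}\geq1\ \text{ for all }\bm x\in X\bigr\}$$
is nonempty and contains no line, so it has a vertex. This vertex equals $U_{I,I'}^{-1}\bm\sigma_I$ for some $I\subseteq X$ with $|I|=|I'|$ and $U_{I,I'}$ invertible. Therefore $\bm\sigma$ is the sign vector of
\begin{equation}\label{eq:cramer}
\det(U_{I,I'})\;U_{X,I'}\operatorname{adj}(U_{I,I'})\,\bm\sigma_I.
\end{equation}

The number of triples $(I,I',\bm\sigma_I)$ is at most $4^n\sum_{j\leq n}\binom Gj\leq(4eG/n)^n$. For each triple, \eqref{eq:cramer} consists of $G$ polynomials in $\bm\theta$ of degree at most $2Ln^2$. By \eqref{eq:warren}, they take at most $G^{C\nu}$ sign vectors. Multiplying the counts gives the result.
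\end{proof}

\begin{theorem}\label{thm:lower}
Let $L,r\geq1$ be integers. For all $n\geq2$ and $T\geq1$, there is an infinitely differentiable function $f$, whose derivatives of orders $0,\ldots,r$ are bounded by one, such that
$$\|f-E\|_1\geq c\,\cK(n,T)^{-r}\qquad\text{for all }E\in\cN(n,T,L).$$
\end{theorem}
\begin{proof}
Let $K:=\lceil\gamma\cK(n,T)\rceil$ and $G:=K^D$, where $\gamma\geq4$ is a large constant. From \eqref{eq:resolution} we obtain
$$G\geq\gamma^Dn,\qquad \min\{n,TK\}\log n\leq G/\gamma,\qquad G\leq(2\gamma)^Dn^2.$$
For the second inequality, note that $K\geq\gamma(T\log n)^{1/(D-1)}$ or $K\geq\gamma(n\log n)^{1/D}$. The third gives $\log G\leq C\log\gamma\,\log n$. Hence the logarithm of the bound in Proposition~\ref{pro:patterns} is at most $CG(\log\gamma)/\gamma$, with $C$ independent of $\gamma$. We fix $\gamma$ so that this is at most $G/16$.

For $\bm z\in Q:=[1/4,3/4]^D$, consider the grid
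$$X_{\bm z}:=\bigl\{(\bm i+\bm z)/K:\ \bm i\in\{0,\ldots,K-1\}^D\bigr\}.$$
Call $\bm\sigma\in\{-1,1\}^G$ \emph{hard at $\bm z$} if it differs in at least $G/4$ places from every pattern of $\cN(n,T,L)$ on $X_{\bm z}$. The set of such $\bm z$ is semialgebraic, hence measurable. For fixed $\bm z$, Hoeffding's inequality shows that a uniformly random $\bm\sigma$ fails to be hard with probability at most $e^{G/16}e^{-G/8}\leq1/2$. By averaging, some $\bm\sigma$ is hard on a subset of $Q$ of measure at least $2^{-D-1}$.

Take a smooth function $\psi$, compactly supported in $(0,1)^D$ and equal to one on $Q$, and put
$$f(\bm x):=c_0K^{-r}\sum_{\bm i}\sigma_{\bm i}\,\psi(K\bm x-\bm i).$$
The bounds on the derivatives hold for a small constant $c_0=c_0(D,r)$. At each point of $X_{\bm z}$ where the pattern of $E$ differs from $\bm\sigma$, we have $|f-E|\geq c_0K^{-r}$. Consequently,
$$\|f-E\|_1\geq\frac1G\int_Q\sum_{\bm x\in X_{\bm z}}|f(\bm x)-E(\bm x)|\,{\rm d}\bm z\geq2^{-D-3}c_0K^{-r}.$$
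Since $K\leq2\gamma\cK(n,T)$, the theorem follows.
\end{proof}

\subsection{The exact order}
Let $\mathcal U^r_k$ be the set of all $f\in\mathcal L^r_k$ whose derivatives of orders $0,\ldots,r$ have $L_k$-norm at most one.

\begin{theorem}\label{thm:main}
Let $D\geq2$, $L\geq1$, and $r\geq1$ be integers, and put $p:=\max\{1,r-1\}$. There are constants $c,C,n_0>0$, depending only on $D,L,r$, such that
$$c\,\cK(n,T)^{-r}\leq\sup_{f\in\mathcal U^r_k}\ \inf_{E\in\cN(n,T,L)}\|f-E\|_k\leq C\,\cK(n,T)^{-r}$$
for all $n\geq n_0$, $T\geq(4p+2)^D$, and $1\leq k\leq\infty$. In particular, without a restriction on the number of trees, the exact order is $(n\log n)^{-r/D}$.
\end{theorem}
\begin{proof}
The upper bound follows from (B4) and Theorem~\ref{thm:upper} with $q=D$. The function in Theorem~\ref{thm:lower} belongs to $\mathcal U^r_k$, and $\|\cdot\|_k\geq\|\cdot\|_1$, which gives the lower bound. For the last statement take $T=n$, since a network with $n$ weights has at most $n$ trees.
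\end{proof}

\begin{remark}
The theorem describes three regimes, none of which depends on $L$:
$$\cK(n,T)^{-r}=\begin{cases}
n^{-r/D}, & T\leq n^{1-1/D}(\log n)^{-1},\\
(T\log n)^{-r/(D-1)}, & n^{1-1/D}(\log n)^{-1}\leq T\leq n^{1-1/D}(\log n)^{-1/D},\\
(n\log n)^{-r/D}, & T\geq n^{1-1/D}(\log n)^{-1/D}.
\end{cases}$$
Accuracy $\epsilon$ on $\mathcal U^r_k$ therefore costs of the order of $\epsilon^{-D/r}/\log(1/\epsilon)$ weights. A single tree with $L=D$, as in \cite[Theorem~7.4]{FFS}, needs at least $c\,\epsilon^{-D/r}$ weights by Theorem~\ref{thm:lower}, even when its inner functions and degrees are optimized.
\end{remark}

\section{Kolmogorov approximation with $D$ trees}\label{sec:few}
The constant $T_0$ is exponential in $D$. We now show that $D$ trees are enough for $r=1$ and $L\geq2$, at the price of a logarithmic factor in the size.

The staggered cells and their additive encoding come from Kolmogorov \cite{Kolmogorov57}, and so does the idea of carrying one variable along as a parameter \cite{Kolmogorov56}. We replace his iteration by an exact partition of unity. Put $\mu:=D-1$. For all real $s_1,\ldots,s_\mu$,
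\begin{equation}\label{eq:unity}
\sum_{t=0}^{\mu}c_t\prod_{d=1}^{\mu}(t-s_d)=1,\qquad c_t:=\frac{(-1)^{\mu-t}}{t!\,(\mu-t)!},
\end{equation}
because the left-hand side is the divided difference of order $\mu$ of a monic polynomial of degree $\mu$. Each term is a product, so the logarithm of its modulus is additive and can occupy a level of its own.

We write $\omega(f,h)$ for the modulus of continuity with respect to the maximum norm on $[0,1]^D$.

\begin{theorem}\label{thm:few}
For every continuous $f:[0,1]^D\to\R$ and every integer $K\geq2$, there is an ExSpliNet function $E$ with $T=D$, $L=2$, and at most $CK^D\log K$ weights, such that
$$\|f-E\|_\infty\leq C\,\omega(f,1/K).$$
The constant $C$ depends only on $D$. The inner functions are linear splines independent of $f$.
\end{theorem}
\begin{proof}
Put $\omega:=\omega(f,1/K)$. A constant can be added to one outer function, so we may assume $f(\bm 0)=0$. Then $\|f\|_\infty\leq K\omega$. We number the trees by $t=0,\ldots,\mu$.

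\emph{Inner functions.} Let $s:[0,1]\to[0,\mu]$ be the piecewise linear function with $s(j/K)=0$ for even $j$ and $s(j/K)=\mu$ for odd $j$. We use $\mu K^2$ equal knot intervals. At the knots, $s$ is a multiple of $1/K$, and it changes by $\pm1/K$ from one knot to the next.

The set $Z_t:=\{x\in(0,1):s(x)=t\}$ consists of at most $K$ knots. It cuts $[0,1]$ into consecutive intervals $I_{t,0},I_{t,1},\ldots$ of length at most $2/K$. Let $z_{t,i}$ be the midpoint of $I_{t,i}$, and let $\epsilon_{t,i}$ be the sign of $t-s$ in its interior. Define linear splines $u_t$ and $g_t$ by their values at the knots $\xi$:
$$u_t(\xi):=\#\bigl(Z_t\cap(0,\xi)\bigr),\qquad g_t(\xi):=\log\max\{|t-s(\xi)|,1/K\}.$$
On each knot interval, $|t-s|$ and $e^{g_t}$ lie between the same two consecutive multiples of $1/K$. Hence
\begin{equation}\label{eq:gate}
\bigl|e^{g_t(x)}-|t-s(x)|\bigr|\leq1/K.
\end{equation}
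If $|t-s(x)|>1/K$, then a closed knot interval containing $x$ does not meet $Z_t$. In that case $u_t(x)$ is the index $i$ for which $x\in I_{t,i}$.

With $\lambda:=\mu\log(\mu K)$, we take the features
$$y_{t,1}:=\frac{Kx_D+\sum_{d=1}^{\mu}(K+1)^du_t(x_d)}{(K+1)^D-1},\qquad
y_{t,2}:=\frac1\lambda\sum_{d=1}^{\mu}\bigl(g_t(x_d)+\log K\bigr).$$
They satisfy \eqref{eq:constraint}, since $0\leq u_t\leq K$ and $0\leq g_t+\log K\leq\log(\mu K)$.

\emph{Outer functions.} Let $F_t$ be the linear spline with $M_1:=(K+1)^D$ uniform knots, numbered from zero, defined as follows. For $0\leq j,i_1,\ldots,i_\mu\leq K$, its value at the knot with number $j+\sum_{d=1}^\mu(K+1)^di_d$ is
$$\epsilon_{t,i_1}\cdots\epsilon_{t,i_\mu}\,f(z_{t,i_1},\ldots,z_{t,i_\mu},j/K).$$
We take the value zero if one of the intervals $I_{t,i_d}$ does not exist. Thus $|F_t|\leq K\omega$.

Let $M_2:=\lceil8\lambda\rceil$, and let $P$ be the Taylor polynomial of degree $M_2-1$ of $\mu^\mu e^{\lambda(y-1)}$ at $y=1$. Its error on $[0,1]$ is at most
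$$\mu^\mu\frac{\lambda^{M_2}}{M_2!}\leq\mu^\mu(e/8)^{M_2}\leq\mu^\mu e^{-\lambda}\leq1/K.$$
We set $\Phi_t(y_1,y_2):=c_tF_t(y_1)P(y_2)$. This is a tensor-product spline of degrees $1$ and $M_2-1$ with $M_1M_2$ coefficients. Since $N_1=N_2=\mu K^2+1$, the count \eqref{eq:count} is at most $CK^D\log K$.

\emph{The error.} Fix $\bm x$ and put $\pi_t:=\prod_{d=1}^\mu(t-s(x_d))$, so that $|\pi_t|\leq\mu^\mu$. We have $\mu^\mu e^{\lambda(y_{t,2}-1)}=\prod_{d=1}^\mu e^{g_t(x_d)}$. Together with \eqref{eq:gate}, this gives
\begin{equation}\label{eq:product}
\bigl|P(y_{t,2})-|\pi_t|\bigr|\leq C/K.
\end{equation}
We claim that also
\begin{equation}\label{eq:local}
\bigl|F_t(y_{t,1})\,|\pi_t|-f(\bm x)\,\pi_t\bigr|\leq2\mu^\mu\omega.
\end{equation}
Suppose first that $|t-s(x_d)|>1/K$ for all $d\leq\mu$. Then $F_t(y_{t,1})$ is the sign of $\pi_t$ times a convex combination of two values of $f$, taken at points within distance $2/K$ of $\bm x$. This implies \eqref{eq:local}. Otherwise $|\pi_t|\leq\mu^{\mu-1}/K$, and \eqref{eq:local} follows from $|F_t|\leq K\omega$ and $|f|\leq K\omega$.

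By \eqref{eq:product} and \eqref{eq:local}, the output of tree $t$ differs from $c_t\pi_tf(\bm x)$ by at most $C\omega$. Summing over $t$ and using \eqref{eq:unity} completes the proof.
\end{proof}

\begin{remark}
For Lipschitz functions, Theorem~\ref{thm:few} reaches accuracy $\epsilon$ with $O(\epsilon^{-D}\log(1/\epsilon))$ weights. By Theorem~\ref{thm:lower} with $r=1$, networks with $D$ trees need at least $c\,\epsilon^{-D}$ weights in the worst case.
\end{remark}

\begin{remark}
A sum of $\lfloor L/2\rfloor$ bivariate tensor-product splines in separate variables is an $L$-variate tensor-product spline. Hence $\lceil D/\lfloor L/2\rfloor\rceil$ trees are universal for every $L\geq2$, although merging trees increases the number of weights. For even $L$, the condition $TL\geq2D$ is thus sufficient. Grouping the terms of Kolmogorov's formula requires $TL\geq2D+1$, and the number $2D+1$ is minimal for exact representation with fixed inner and univariate outer functions \cite{Sternfeld}.
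\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have found the exact approximation order of ExSpliNet on Sobolev balls as a function of both the number of weights and the number of trees. Once there are at least $T_0$ trees, a fixed number of levels affects only the constants. With sufficiently many trees, the model improves on the order of tensor-product splines by the factor $(\log n)^{-r/D}$, and by no more. With two levels, $D$ trees already give universality at a nearly optimal size for Lipschitz functions.

These results are asymptotic in $n$. Their constants grow rapidly with $D$, and they concern the existence of good weights, not their computation by training. We have not determined the least number of trees for which Theorem~\ref{thm:main} holds, nor whether the logarithm in Theorem~\ref{thm:few} can be removed.

\end{document}
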